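# Weak Learnability of Linear Thresholds from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether linear threshold functions (LTFs) can be weakly learnt from label proportions on bags of size two. Given *non-monochromatic* bags (pairs of differently labeled vectors) in $d$ dimensions that are consistent with an LTF, an algorithm of Saket (2021) finds an LTF satisfying half of them. If the labels come from an OR, it satisfies a $(1/2+\Omega(1/d))$-fraction. Is an inverse-polynomial advantage available for every LTF?

We first show that it is, if the hypothesis may be the XOR of two LTFs: a $(1/2+\Omega(1/d))$-fraction can then be satisfied, with no margin assumption. Using one LTF, we improve the bound for ORs to $1/2+\Omega(1/\sqrt d)$, and the bound for general bags of size at most two from $2/5$ to $2/5+\Omega(1/\sqrt d)$.

Our main result is that for proper learning the answer is no. For every constant $C$, it is NP-hard to find an LTF satisfying a $(1/2+d^{-C})$-fraction of a satisfiable collection of non-monochromatic bags. Under randomized reductions this holds over the boolean cube, and over the reals it is hard to satisfy even $m/2+m^{\delta}$ of the $m$ bags, for any constant $\delta>0$. Thus LTFs are weakly learnable from such bags with two LTFs but, unless NP = RP, not with one. The proof amplifies a PCP with a boolean function whose degree is much smaller than any of its certificates, which makes the soundness error superpolynomially small in the dimension while keeping perfect completeness.

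## 1 Introduction

A *linear threshold function* (LTF) on $\mathbb R^d$ has the form $\mathsf{pos}(\langle \mathbf c,\mathbf x\rangle+\theta)$, where $\mathsf{pos}(z)=\mathbb 1_{\{z>0\}}$. In *learning from label proportions* (LLP), the learner sees bags of feature-vectors and is told only the average label of each bag. The simplest bag that hides its labels is a pair with one positive and one negative vector. Given such pairs, all consistent with some LTF, Saket [21] finds an LTF satisfying half of them, and shows that no larger constant is achievable unless P = NP.

That work contains one more bound. When the target is an OR on $\{0,1\}^d$, its algorithm gains an additive $\Omega(1/d)$. This is the kind of advantage required of a *weak learner*, and hardness results with constant slack say nothing about it. The gain comes from the margin of an OR. In supervised learning, a margin assumption can often be removed by preconditioning the data [4], and one might expect the same here. We therefore study the following question.

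*Given non-monochromatic bags satisfied by an arbitrary LTF, can one efficiently satisfy a $(1/2+1/\mathrm{poly}(d))$-fraction of them?*

The answer depends on whether the hypothesis uses one LTF or two.

### 1.1 Previous Work on LLP

The model was formalized by Yu et al. [23]. For bags of size at most two, Saket [21] gave a $(2/5)$-approximation, improved to $2/5+\Omega(1/d)$ for ORs. The $(1/2+\delta)$-hardness in that work holds for OR targets and for any function of constantly many LTFs. Saket [22] later proved $(4/9+\delta)$-hardness when monochromatic bags are also allowed, a $(1/12)$-approximation for bags of size three, and $(1/q+\delta)$-hardness for bags of size $q$. Guruswami and Saket [13] treated CNF, DNF and parity hypotheses. These hardness results are all stated for constant $\delta>0$.

Brahmbhatt, Saket and Raghuveer [5] learn LTFs from random Gaussian bags. Makhija and Saket [16] show that boosting fails in LLP, so a weak learner need not yield a strong one.

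### 1.2 Problem Definition

We use the terminology of [21]. An instance of LLP-LTF is a list of $m$ bags of vectors in $\mathbb Q^d$, each with a label proportion. Repetitions are allowed, and bags have size at most two unless stated otherwise. A classifier *satisfies* a bag if its average on the bag equals the given proportion. The instance is *satisfiable* if some LTF satisfies every bag.

Bags with proportion $0$ or $1$ are *monochromatic*, and those with proportion $1/2$ are *non-monochromatic*. LLP-OR is the case in which the vectors are boolean and the target is an OR of literals.

A *weak learner* receives iid non-monochromatic bags from an arbitrary distribution supported on bags satisfied by an unknown LTF. In polynomial time, and with probability at least $2/3$, it must output a classifier that satisfies a fresh bag with probability at least $1/2+1/\mathrm{poly}(d)$. Logarithms are to base 2.

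### 1.3 Our Results

Our algorithmic guarantees are as follows.

**Theorem 1.1.** *Given a satisfiable instance of LLP-LTF, each of the following can be computed in randomized polynomial time.*

1. *If all bags are non-monochromatic, an XOR of at most two LTFs satisfying at least a $\frac12+\frac1{15(d+1)}$ fraction of the bags.*
2. *In general, an LTF satisfying at least a $\frac25+\frac1{10\sqrt{d+1}}$ fraction.*
3. *For LLP-OR with only non-monochromatic bags, an LTF satisfying at least a $\frac12+\frac1{13\sqrt{d+1}}$ fraction.*

The proof is in Sec. 2. Our main theorem shows that Part 1 has no analogue for a single LTF.

**Theorem 1.2.** *Consider satisfiable instances of LLP-LTF with $m$ bags, all non-monochromatic. Let $C,\delta>0$ and $1<\alpha<\log 3$ be constants.*

1. *It is NP-hard to find an LTF satisfying more than a $(1/2+d^{-C})$-fraction of the bags.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm finds an LTF satisfying more than a $(1/2+2^{-(\log d)^\alpha})$-fraction.*
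3. *Under randomized reductions, it is NP-hard to find an LTF satisfying more than $m/2+4d$ bags, even when $4d\le m^{\delta}$.*
4. *Under randomized reductions, Part 1 holds for boolean feature-vectors.*

Parts 1–3 are derived in Sec. 3 from a reduction proved in Appendices B and C. Part 4 is proved in Appendix D. Part 3 says that the algorithm of [21] is optimal up to an additive $m^\delta$ bags.

**Corollary 1.3.** *There is a weak learner that outputs an XOR of at most two LTFs. Unless NP = RP, no weak learner outputs a single LTF, even over $\{0,1\}^d$.*

*Proof.* The sets of bags satisfied by XORs of two LTFs form a class of VC-dimension $O(d)$. It therefore suffices to apply Theorem 1.1(1) to $O(d^3)$ sampled bags. A proper weak learner, run on the uniform distribution over an instance from Theorem 1.2(4), would put NP in BPP, which implies NP = RP. ∎

An XOR of two LTFs is, up to ties, a quadratic threshold function. Saket [21] asked whether polynomial thresholds give better bounds than LTFs. Corollary 1.3 shows that they do at the scale of weak learning.

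**Previous Related Work.** For *noisy* halfspaces, $(1/2+\delta)$-hardness is due to Feldman et al. [9] and Guruswami and Raghavendra [11], the latter over the boolean cube. The former amplify soundness by combining linear equations, which costs completeness. As in [2, 9], we enforce an equation by tiny perturbations in opposite directions.

Håstad and Venkatesh [14] studied the advantage over a random assignment for linear equations modulo 2. Satisfying non-monochromatic bags amounts to crossing segments with a hyperplane, and Bergold et al. [3] prove that a closely related exact transversal problem is NP-hard. Reductions that use low-degree moments as coordinates appear in [15, 12].

### 1.4 Overview of Algorithmic Results

The semi-definite program (SDP) of [21] maps the two vectors of each non-monochromatic bag to unit vectors at an angle of at least $\pi/2$. A random hyperplane [10] gains nothing when the angle is exactly $\pi/2$. In that case, however, the XOR of two random *mutually orthogonal* hyperplanes gains $\Omega(1/d)$. A mixture of the two roundings gains at every angle.

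For monochromatic bags we add SDP constraints between different bags. These force a common direction having average correlation $\Omega(1/\sqrt d)$ with the labeled vectors. For ORs we balance two roundings. With $r$ relevant literals per vector, one gains about $1/r$ and the other about $r/d$.

### 1.5 Overview of Hardness Result

Suppose that $\langle\mathbf c,\mathbf e\rangle=1$ and exactly one of $\langle\mathbf c,\mathbf u\rangle$, $\langle\mathbf c,\mathbf v\rangle$ is zero. For large $\Lambda$, the vector $\mathbf c$ then satisfies all four bags

$$\{\epsilon_1\Lambda\mathbf u-\epsilon_2\mathbf e,\ \ \epsilon_2\Lambda\mathbf v-\epsilon_1\mathbf e\},\qquad \epsilon_1,\epsilon_2\in\{\pm1\}.\tag{1}$$

If neither inner product is close to zero, it satisfies exactly two. So we need pairs of equations such that an honest solution solves one equation from every pair, while in the NO case no solution solves more than a $d^{-C}$ fraction.

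**First cut approach.** Let the coordinates be the low-degree monomials in the symbols of a PCP proof, so that $\mathbf c$ is a linear functional on low-degree polynomials. Choose a boolean function $G$ of the proof, and let $\mathbf u,\mathbf v$ be random positive multiples of $G$ and $1-G$. To solve either equation, the functional must essentially treat $G$ as a constant.

A known PCP provides random *base functions* for which this happens with probability $n^{-\Omega(1)}$, in dimension $n^{O(1)}$. The parity of $t$ base functions lowers the probability to $n^{-\Omega(t)}$, but raises the dimension to $n^{\Theta(t)}$. The error remains a fixed power of $d$.

**Final test.** We combine base functions using the $h$-fold composition of Ambainis's Sort function [1]. It has degree $2^h$, yet $3^h$ of its inputs must be fixed to make it constant (see [19]).

Two difficulties remain. A cheating functional can make some inputs depend on others, and its degree is too low to let us condition on all $4^h$ inputs. We handle both by replacing each input with a table indexed by a pointer, which is the index gadget of [20]. Conditioning on only $2^h$ pointers then gives many independent opportunities to change the value of $G$. The error becomes $n^{-\Omega(3^h)}$, in dimension $n^{O(h^22^h)}$.

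## 2 Approximation for LLP-LTF on bags of size 2

Put $D=d+1$ and $\tilde{\mathbf x}=(\mathbf x,1)$. A vector in a monochromatic bag has a known label. Set $\hat{\mathbf x}=\tilde{\mathbf x}$ if that label is 1, and $\hat{\mathbf x}=-\tilde{\mathbf x}$ otherwise. The algorithm is in Fig. 1. Appendix A records the rounding facts we use and explains how the SDP is solved.

> **Algorithm $\mathcal A$.**
>
> 1. Find a positive definite $\mathbf C$ such that $\tilde{\mathbf x}^{\mathsf T}\mathbf C\tilde{\mathbf y}<0$ for each non-monochromatic bag $\{\mathbf x,\mathbf y\}$, and $\hat{\mathbf x}^{\mathsf T}\mathbf C\hat{\mathbf y}>0$ for all $\mathbf x,\mathbf y$ in monochromatic bags, whether or not they share a bag.
> 2. Write $\mathbf C=\mathbf M^{\mathsf T}\mathbf M$ and define $f_{\mathbf g}(\mathbf x)=\mathsf{pos}(\langle\mathbf g,\mathbf M\tilde{\mathbf x}\rangle)$.
>
> *Rounding I.* Sample a uniformly random orthonormal pair $\mathbf g,\mathbf g'\in\mathbb R^D$. Output $f_{\mathbf g}$ with probability $2/3$, and $f_{\mathbf g}\oplus f_{\mathbf g'}$ otherwise.
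>
> *Rounding II.* Let $\mathbf a_{\mathbf x}=\mathbf M\hat{\mathbf x}/\|\mathbf M\hat{\mathbf x}\|$ and $\mathbf w=\mathsf E[\mathbf a_{\mathbf x}]$, where $\mathbf x$ is a random vector of a random monochromatic bag. Output $f_{\mathbf g}$ for a standard Gaussian $\mathbf g$ conditioned on $\langle\mathbf g,\mathbf w\rangle>0$. If there are no monochromatic bags, omit the conditioning.

Figure 1: Algorithm $\mathcal A$ for LLP-LTF.

**Lemma 2.1.** *Rounding I satisfies each non-monochromatic bag with probability at least $\frac12+\frac2{3\pi^2D}$.*

*Proof.* First consider two orthogonal unit vectors, which by rotation invariance we take to be $\mathbf e_1,\mathbf e_2$. The XOR of the two hyperplanes separates them exactly when $g_1g_2g_1'g_2'<0$.

Given $\mathbf g$, the vector $\mathbf g'$ is the normalized projection of a Gaussian onto $\mathbf g^\perp$. The projections of $\mathbf e_1,\mathbf e_2$ onto $\mathbf g^\perp$ have norm at most 1 and inner product $-g_1g_2$. By Fact A.1, the conditional probability of separation is at least $1/2+|g_1g_2|/\pi$.

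The length and direction of a standard Gaussian $\boldsymbol\Gamma$ are independent, so $2/\pi=\mathsf E|\Gamma_1\Gamma_2|=D\,\mathsf E|g_1g_2|$. Hence the XOR separates orthogonal vectors with probability at least $p_0=1/2+2/(\pi^2D)$.

The images $\mathbf z,\mathbf z'$ of a non-monochromatic bag under $\mathbf M$ form an angle $(1/2+\eta)\pi$ with $\eta\ge0$. Choose $\mathbf z''\perp\mathbf z$ at angle $\eta\pi$ from $\mathbf z'$. Each hyperplane separates $\mathbf z'$ from $\mathbf z''$ with probability $\eta$. So the XOR separates $\mathbf z$ from $\mathbf z'$ with probability at least $p_0-2\eta$. The bag is satisfied with probability at least

$$\tfrac23\left(\tfrac12+\eta\right)+\tfrac13(p_0-2\eta)=\tfrac12+\tfrac{2}{3\pi^2D}.\qquad∎$$

**Lemma 2.2.** *In expectation, Rounding II satisfies at least half of the non-monochromatic bags and at least a $\frac14+\frac1{\pi\sqrt D}$ fraction of the monochromatic bags.*

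*Proof.* All inner products between the vectors $\mathbf a_{\mathbf x}$ lie in $[0,1]$. For independent copies $\mathbf a,\mathbf a'$ of $\mathbf a_{\mathbf x}$,

$$\|\mathbf w\|^2=\mathsf E\langle\mathbf a,\mathbf a'\rangle\ge\mathsf E\langle\mathbf a,\mathbf a'\rangle^2=\|\mathsf E\,\mathbf a\mathbf a^{\mathsf T}\|_F^2\ge 1/D,$$

since the last matrix has trace 1.

Negating $\mathbf g$ almost surely preserves whether a non-monochromatic bag is satisfied. So the conditioning leaves that probability at least $1/2$.

Let $\bar{\mathbf w}=\mathbf w/\|\mathbf w\|$. By Fact A.1, a monochromatic bag $\{\mathbf x,\mathbf y\}$, with $\mathbf x=\mathbf y$ for a singleton, is satisfied with probability at least $\frac14+\frac1{2\pi}\langle\mathbf a_{\mathbf x}+\mathbf a_{\mathbf y},\bar{\mathbf w}\rangle$. The average over these bags is $\frac14+\|\mathbf w\|/\pi$. ∎

*Proof (of Theorem 1.1, Parts 1 and 2).* Part 1 follows from Lemma 2.1, since $3\pi^2/2<15$.

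For Part 2, let $\lambda$ be the fraction of monochromatic bags and let $\beta=1/(\pi\sqrt D)<1/4$. As in [21], linear programming satisfies all monochromatic bags. The better of this solution and Rounding II achieves

$$\max\left\{\lambda,\ \tfrac{1-\lambda}2+\lambda\left(\tfrac14+\beta\right)\right\}\ge\frac2{5-4\beta}\ge\frac25+\frac{8}{25\pi\sqrt D},$$

and $8/(25\pi)>1/10$. ∎

### 2.1 Special Case: LLP-OR

*Proof (of Theorem 1.1, Part 3).* Discard each literal that is true on both vectors of some bag, as it cannot occur in the target. For a bag $\{\mathbf x,\mathbf y\}$, let $A$ and $B$ be the sets of remaining literals true on $\mathbf x$ and $\mathbf y$. They are disjoint, not both empty, and have sizes $a,b\le d$. We choose uniformly between two LTFs.

For the first, project a standard Gaussian in $\mathbb R^{2d}$ orthogonally to the all-ones vector. Use its entries as weights for the remaining literals, with threshold 0. The projections of $\mathbf 1_A,\mathbf 1_B$ have inner product $-ab/(2d)$ and norms at most $\sqrt a,\sqrt b$. The bag is therefore satisfied with probability at least $\frac12+\frac{\sqrt{ab}}{2\pi d}$. If one set is empty, the probability is exactly $1/2$.

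For the second, find a positive definite $\mathbf C$ such that every bag has

$$\tilde{\mathbf x}^{\mathsf T}\mathbf C\tilde{\mathbf x}<-(2a+2)\,\tilde{\mathbf x}^{\mathsf T}\mathbf C\tilde{\mathbf y},\qquad \tilde{\mathbf y}^{\mathsf T}\mathbf C\tilde{\mathbf y}<-(2b+2)\,\tilde{\mathbf x}^{\mathsf T}\mathbf C\tilde{\mathbf y}.\tag{2}$$

To see that this is feasible, let $\langle\mathbf c_*,\tilde{\mathbf x}\rangle$ be twice the number of target literals true on $\mathbf x$, minus 1. On a bag its values are $(X,-1)$ with $1\le X<2a$, or $(-1,Y)$ with $1\le Y<2b$. So $\mathbf c_*\mathbf c_*^{\mathsf T}$ satisfies (2).

By (2), hyperplane rounding satisfies the bag with probability at least $\frac12+\frac1{2\pi\sqrt{(a+1)(b+1)}}$. The average advantage of the two LTFs is thus at least

$$\frac1{4\pi}\left(\frac{\sqrt{ab}}d+\frac1{\sqrt{(a+1)(b+1)}}\right)\ge\frac1{4\pi\sqrt{d+1}}.$$

The inequality is immediate if $ab=0$. Otherwise it follows from $(a+1)(b+1)\le4ab$ and AM–GM. Finally, $4\pi<13$. ∎

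## 3 Low-Error PCPs and Statement of Hardness Reduction

We start from the PCP of Dinur et al. [7] with sequential repetition. The following is [8, Corollary 1.6] with $\varepsilon=1/2$.

**Theorem 3.1.** *There are a constant $\kappa\in(0,1]$ and a polynomial-time reduction from 3SAT formulas of size $n$ to lists $\Phi$ of constraints, each on at most $q=O(\sqrt{\log n})$ variables over an alphabet of size $2^{O(\sqrt{\log n})}$, such that:*

- *YES: if the formula is satisfiable, some assignment satisfies all of $\Phi$.*
- *NO: otherwise, every assignment satisfies at most an $n^{-\kappa}$ fraction of $\Phi$.*

We assume throughout that $n$ is sufficiently large. Our reduction has the following guarantees.

**Theorem 3.2.** *Fix $C>0$ and write $s=d^{-C}$. In polynomial time one can map $\Phi$ to a dimension $d\ge n$, a vector $\mathbf e\in\mathbb Z^d$, and a list of pairs $(\mathbf u,\mathbf v)\in\mathbb Z^d\times\mathbb Z^d$, with all entries bounded in absolute value by $H=2^{d^3}$, such that:*

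- *(Completeness) In the YES case there is $\mathbf c_*\in[-1,1]^d$ with $\langle\mathbf c_*,\mathbf e\rangle=1$ such that, for every pair, one of $\langle\mathbf c_*,\mathbf u\rangle,\langle\mathbf c_*,\mathbf v\rangle$ is $0$ and the other is at least $1$.*
- *(Soundness) In the NO case, for every $\mathbf c$ with $\langle\mathbf c,\mathbf e\rangle\neq0$ and every $\theta\in\mathbb R$, at most an $s$ fraction of the pairs have $\langle\mathbf c,\mathbf u\rangle=\pm\theta$ or $\langle\mathbf c,\mathbf v\rangle=\pm\theta$.*

*For any fixed $1<\alpha<\log3$, the same holds with $s=2^{-(\log d)^\alpha}$ and running time $2^{\mathrm{polylog}\,n}$.*

### 3.1 From pairs of equations to bags

Set $\Lambda=2^{d^5}$. A pair $(\mathbf u,\mathbf v)$ is *critical* for $(\mathbf c,\theta)$ if $\langle\mathbf c,\mathbf e\rangle\ne0$ and

$$|\Lambda\langle\mathbf c,\mathbf y\rangle+\theta|\le|\langle\mathbf c,\mathbf e\rangle|\quad\text{for some }\mathbf y\in\{\pm\mathbf u,\pm\mathbf v\}.\tag{3}$$

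A subspace $W\subseteq\mathbb R^{d+1}$ is *admissible* if $(\mathbf e,0)\notin W$. It *covers* a pair if it contains $(\mathbf y,1)$ for some $\mathbf y\in\{\pm\mathbf u,\pm\mathbf v\}$.

**Lemma 3.3.** *For every $(\mathbf c,\theta)$, some admissible subspace covers all the critical pairs, if there are any. In the NO case, every admissible subspace covers at most an $s$ fraction of the pairs.*

*Proof.* For each critical pair choose $\mathbf y$ as in (3), and let $W$ be the span of the vectors $(\mathbf y,1)$. Suppose $(\mathbf e,0)\in W$. By Cramer's rule it is a combination of at most $d+1$ of these vectors, with coefficients bounded by $(d+1)!\,H^{d+1}$. Taking the inner product with $(\mathbf c,\theta/\Lambda)$ gives

$$|\langle\mathbf c,\mathbf e\rangle|\le (d+1)(d+1)!\,H^{d+1}\,|\langle\mathbf c,\mathbf e\rangle|/\Lambda<|\langle\mathbf c,\mathbf e\rangle|,$$

a contradiction.

For the second claim, an admissible subspace is orthogonal to some $(\mathbf c',\theta')$ with $\langle\mathbf c',\mathbf e\rangle\ne0$. Apply the soundness of Theorem 3.2 to this vector. ∎

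*Proof (of Theorem 1.2, Parts 1–3).* Replace each pair by the four non-monochromatic bags (1).

In the YES case, if $\langle\mathbf c_*,\mathbf v\rangle=0$, then $\mathbf c_*$ gives the two vectors of a bag the signs $(\epsilon_1,-\epsilon_1)$. If $\langle\mathbf c_*,\mathbf u\rangle=0$, the signs are $(-\epsilon_2,\epsilon_2)$. So every bag is satisfied.

In the NO case, take any LTF $\mathsf{pos}(\langle\mathbf c,\cdot\rangle+\theta)$ and a pair that is not critical for it. The two labels in (1) are

$$\mathsf{pos}(\epsilon_1\Lambda\langle\mathbf c,\mathbf u\rangle+\theta)\quad\text{and}\quad\mathsf{pos}(\epsilon_2\Lambda\langle\mathbf c,\mathbf v\rangle+\theta).$$

For uniform signs these are independent. Their means $p,p'$ are both at least $1/2$ if $\theta>0$, and both at most $1/2$ otherwise. The labels therefore differ with probability

$$\tfrac12-2\left(p-\tfrac12\right)\left(p'-\tfrac12\right)\le\tfrac12.\tag{4}$$

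By Lemma 3.3, the LTF satisfies at most a $(1/2+s)$-fraction of all bags. This proves Parts 1 and 2.

For Part 3, fix an integer $C>1/\delta$ and apply Theorem 3.2 with $s=d^{-2C-1}$. Sample $m'=d^C$ pairs independently and keep their $m=4m'$ bags.

Suppose that, in the NO case, an admissible subspace covers $2d$ of the samples. Choose a witnessing vector $(\mathbf y,1)$ from each, and take a basis among these vectors. It has at most $d$ elements, and its span is admissible and covers at least $d$ other samples.

There are at most $(4m')^d$ ways to specify the basis by positions and choices of $\mathbf y$, and at most $m'^d$ ways to specify the other positions. Given the samples in the basis, those other positions are all covered with probability at most $s^d$. The event thus has probability at most $(4m'^2s)^d\le2^{-d}$. Outside it, every LTF has fewer than $2d$ critical samples and satisfies at most $m/2+4d$ bags. ∎

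**Remark 3.4.** The same sample shows that, for satisfiable bags of size four, it is NP-hard under randomized reductions to satisfy even $m^\delta$ of $m$ bags with an LTF. Give each pair the bag $\{\pm\mathbf e-\Lambda\mathbf u,\ \pm\mathbf e-\Lambda\mathbf v\}$ with proportion $1/4$. The vector $\mathbf c_*$ satisfies it, whereas an LTF for which the pair is not critical labels an even number of its vectors positive.

## 4 Conclusions and Future Work

The additive term that Saket [21] obtained for ORs extends to all LTFs at the threshold $2/5$. At the threshold $1/2$ it extends if the hypothesis may use two LTFs, whereas with one LTF every inverse-polynomial advantage is NP-hard.

We have not determined the exact rates. For a single LTF, it remains open whether even an advantage of $2^{-d^{\Omega(1)}}$ is hard to obtain. We also do not know whether $1/d$ is optimal for two LTFs, or $1/\sqrt d$ for ORs.

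## References

[1] A. Ambainis. Polynomial degree vs. quantum query complexity. *JCSS*, 2006.

[2] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

[3] H. Bergold, D. Bertschinger, N. Grelier, W. Mulzer, P. Schnider. Well-separation and hyperplane transversals in high dimensions. arXiv:2209.02319.

[4] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

[5] A. Brahmbhatt, R. Saket, A. Raghuveer. PAC learning linear thresholds from label proportions. *NeurIPS*, 2023.

[6] S. Buss. Lower bounds on Nullstellensatz proofs via designs. In *Proof Complexity and Feasible Arithmetics*, 1998.

[7] I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra. PCP characterizations of NP: toward a polynomially-small error-probability. *Computational Complexity*, 2011.

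[8] I. Dinur, P. Harsha, G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. *STOC*, 2015. arXiv:1505.06362.

[9] V. Feldman, P. Gopalan, S. Khot, A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.

[10] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 1995.

[11] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.

[12] V. Guruswami, X. Ren, S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545.

[13] V. Guruswami, R. Saket. Hardness of learning Boolean functions from label proportions. *FSTTCS*, 2023.

[14] J. Håstad, S. Venkatesh. On the advantage over a random assignment. *Random Structures & Algorithms*, 2004.

[15] S. Khot, R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. *FOCS*, 2014.

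[16] Y. Makhija, R. Saket. Weak to strong learning from aggregate labels. arXiv:2411.06200.

[17] S. Muroga, I. Toda, S. Takasu. Theory of majority decision elements. *J. Franklin Institute*, 1961.

[18] J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 1993.

[19] R. O'Donnell, X. Sun, L.-Y. Tan, J. Wright, Y. Zhao. A composition theorem for parity kill number. *CCC*, 2014.

[20] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 1999.

[21] R. Saket. Learnability of linear thresholds from label proportions. *NeurIPS*, 2021.

[22] R. Saket. Algorithms and hardness for learning linear thresholds from label proportions. *NeurIPS*, 2022.

[23] F. X. Yu, K. Choromanski, S. Kumar, T. Jebara, S.-F. Chang. On learning from label proportions. arXiv:1402.5902.

## A Hyperplane Rounding

**Fact A.1.** *For unit vectors $\mathbf z_i$ and a standard Gaussian $\mathbf g$,*

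$$\Pr[\langle\mathbf g,\mathbf z_1\rangle\langle\mathbf g,\mathbf z_2\rangle<0]=\frac12-\frac{\arcsin\langle\mathbf z_1,\mathbf z_2\rangle}\pi,$$

$$\Pr[\langle\mathbf g,\mathbf z_i\rangle>0\text{ for }i=1,2,3]=\frac18+\frac1{4\pi}\sum_{i<j}\arcsin\langle\mathbf z_i,\mathbf z_j\rangle.$$

The first identity is standard [10]. The second follows from it by expanding $\prod_i(1+\operatorname{sgn}\langle\mathbf g,\mathbf z_i\rangle)/2$. We use both with $\arcsin x\ge x$ on $[0,1]$.

A satisfiable instance has a satisfying linear form $\mathbf c_*$ of polynomial bit-length that is nonzero on every $\tilde{\mathbf x}$ (see [21, Lemma 2.1]). The matrix $\mathbf c_*\mathbf c_*^{\mathsf T}$ satisfies the strict linear inequalities of Fig. 1, and Sec. 2.1 gives such a matrix for (2). After adding a small multiple of the identity, it is the center of a ball of positive definite solutions of radius $2^{-\mathrm{poly}}$. The ellipsoid method therefore finds an exact solution in polynomial time.

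The expectations in Sec. 2 exceed the bounds in Theorem 1.1 by $\Omega(1/d)$. So polynomial precision suffices for the rounding, and the best of polynomially many trials meets those bounds with high probability.

## B Preliminaries for Hardness Result

### B.1 Designs

For a constraint $\phi\in\Phi$, let $\mathrm{Sat}(\phi)$ be its set of satisfying local assignments, which we may assume is nonempty. Choose $N=n^{O(1)}$ with $N\ge n$ and $N\ge\sum_\phi|\mathrm{Sat}(\phi)|$. Put

$$\Omega=\prod_{\phi\in\Phi}\mathrm{Sat}(\phi),\qquad z_{\phi,\beta}(\omega)=\mathbb 1_{\{\omega_\phi=\beta\}}.$$

A *monomial of degree $j$* is a product $z_{\phi_1,\beta_1}\cdots z_{\phi_j,\beta_j}$ with distinct $\phi_i$. It is *inconsistent* if two of the $\beta_i$ disagree on a variable. Let $V_j$ be the space of functions on $\Omega$ spanned by the monomials of degree at most $j$. Then $V_iV_j\subseteq V_{i+j}$.

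Following the terminology of proof complexity [6], a *design of degree $j$* is a linear functional $L$ on $V_j$ that vanishes on inconsistent monomials and has $L(1)\ne0$. No positivity is assumed.

If $w\in V_i$ with $i\le j$ and $L(w)\ne0$, then

$$L^w(p):=L(wp)$$

is a design of degree $j-i$. Indeed, the product of a monomial and an inconsistent monomial is either zero or inconsistent.

We call $w$ a *witness* for $E\subseteq\Omega$ under $L$ if $L(w)\neq0$ and $w$ vanishes outside $E$.

### B.2 Base functions

Naor and Naor [18] construct, in time $\mathrm{poly}(N,n)$, a multiset of strings in $\{0,1\}^N$ on which every nonempty parity has bias at most $1/n$. By Fourier expansion, a random member takes any given values on any $R$ positions with probability at most $2^{-R}+1/n$.

A random *base function* is $F(\omega)=\chi(\omega_\phi)$, where $\phi\in\Phi$ is uniform and $\chi:\mathrm{Sat}(\phi)\to\{0,1\}$ is read from an independent random member of this multiset. Thus $F\in V_1$, and its sample space has size $n^{O(1)}$. Set $\gamma=n^{-\kappa/2}$.

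**Lemma B.1.** *Let $\Phi$ be a NO instance, $L$ a design of degree at least $2j$, and $\tau\in\{0,1\}^j$. For independent base functions $F_1,\dots,F_j$, the event $\{(F_1,\dots,F_j)=\tau\}$ has a witness in $V_{2j}$ with probability at least $1-j\gamma$.*

*Proof.* First let $j=1$. Define

$$A_\phi=\{\beta:L(z_{\phi,\beta})\ne0\},\qquad A_\phi^+=\{\beta:L(z_{\phi,\beta}z_{\phi',\beta'})\neq0\text{ for some }\phi',\beta'\}.$$

Each $A_\phi$ is nonempty, since $\sum_\beta z_{\phi,\beta}=1$. Give each variable $x$ the list of values $\beta'(x)$, where $\phi'$ contains $x$ and $\beta'\in A_{\phi'}$.

If $\phi$ contains $x$, this list has at most $|A_\phi^+|$ elements. Indeed, for each such $(\phi',\beta')$,

$$0\ne L(z_{\phi',\beta'})=\sum_\beta L(z_{\phi,\beta}z_{\phi',\beta'}),$$

and any nonzero term has $\beta\in A_\phi^+$ and $\beta(x)=\beta'(x)$.

Let $R=\lceil\log n\rceil$, and assign each variable an independent uniform value from its list. If $|A_\phi^+|\le R$, the assignment agrees with a fixed member of $A_\phi$ with probability at least $R^{-q}$. The fraction of such constraints is therefore at most $R^qn^{-\kappa}=n^{-\kappa+o(1)}$.

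For any other constraint, $\chi$ takes the value $\tau$ on some $\beta\in A_\phi^+$, except with probability $2/n$. The corresponding product $z_{\phi,\beta}z_{\phi',\beta'}$ is a witness. The total failure probability is at most $\gamma$.

For general $j$, reveal the functions in order. Given a witness $w$ for the first $i$ values, apply the case $j=1$ to $L^w$ and $F_{i+1}$, and multiply the two witnesses. ∎

### B.3 The Sort function

In $\pm1$ notation, Ambainis's function [1] is

$$\mathsf{Sort}(y)=\tfrac12(y_1y_2+y_2y_3+y_3y_4-y_1y_4).$$

It has degree 2, and it remains non-constant when any two inputs are fixed. If the two free inputs share a monomial, that monomial survives. Otherwise, exactly one of them has a nonzero coefficient.

From now on we use values in $\{0,1\}$. Let $\mathsf{Sort}_h$ be the complete 4-ary tree of Sort gates of height $h$. It has $4^h$ inputs and degree at most $2^h$.

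Define *steering sets* recursively. The steering set of a leaf consists of that leaf. A steering set of an internal node is a union of steering sets of two distinct children. At the root, a steering set has size $2^h$.

**Lemma B.2.** *For every steering set $I$ of the root and every $b\in\{0,1\}$, there is a map $\sigma$ from assignments $y$ outside $I$ to assignments on $I$ such that $\mathsf{Sort}_h(\sigma(y),y)=b$ for all $y$. Moreover, each indicator $p_\tau(y)=\mathbb 1_{\{\sigma(y)=\tau\}}$ has degree at most $h2^h$.*

*Proof.* For $h=0$, take $\sigma=b$. For $h>0$, evaluate the two children of the root that do not meet $I$. As a function of their values, choose values for the other two children that make the root equal $b$. Obtain those values using the inductive maps.

Each $p_\tau$ is a sum, over the four value pairs of the evaluated children, of the indicator of that pair times two inductive indicators. Its degree is at most $2\cdot2^{h-1}+2(h-1)2^{h-1}=h2^h$. ∎

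## C Hardness Reduction and Proof of Theorem 3.2

Let $1\le h=O(\log\log n)$ be chosen later, and set

$$t=2^h,\quad \ell=2h,\quad k=4^h=2^\ell,\quad T=(h+2)(\ell+1)t,\quad d=(N+1)^{2T},\quad \Xi=\lceil8d/s\rceil.$$

**Coordinates.** Fix a default value in each $\mathrm{Sat}(\phi)$. The monomials of degree at most $2T$ that avoid the default values form a basis of $V_{2T}$, of size at most $d$. Every monomial of degree at most $2T$ has coefficients in $\{0,\pm1\}$ in this basis.

The functionals vanishing on inconsistent monomials therefore form the kernel of a $\{0,\pm1\}$-matrix. Let $L_1,L_2,\dots$ be the reduced echelon basis of this kernel, multiplied by a common denominator so that its entries are integers bounded by $d!$. Define

$$\Psi(p)=(L_1(p),L_2(p),\dots),$$

padded with zeros to length $d$. For any $\mathbf c$ with $\langle\mathbf c,\Psi(1)\rangle\ne0$, the functional $p\mapsto\langle\mathbf c,\Psi(p)\rangle$ is a design of degree $2T$.

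Let $\mu_1,\mu_2,\dots$ enumerate all monomials of degree at most $T$, including the constant 1. There are at most $d$ of them. For a positive integer $\xi$, put $r_\xi=\sum_{i\ge1}\xi^i\mu_i$. This function is at least 1 everywhere on $\Omega$.

We set $\mathbf e=\Psi(1)$ and output one pair for each outcome of the experiment in Fig. 2.

> 1. For each $i\in[k]$, sample a *pointer* $P_i$ consisting of $\ell$ base functions, and a *table* $(F_{i,a})_{a\in\{0,1\}^\ell}$ of $k$ base functions. All of these are independent.
> 2. Define $Y_i(\omega)=F_{i,P_i(\omega)}(\omega)$ and $G=\mathsf{Sort}_h(Y_1,\dots,Y_k)$.
> 3. Sample $\xi\in[\Xi]$ uniformly.
> 4. Output $\mathbf u=\Psi(Gr_\xi)$ and $\mathbf v=\Psi((1-G)r_\xi)$.

Figure 2: The distribution of pairs.

Since $Y_i=\sum_a\mathbb 1_{\{P_i=a\}}F_{i,a}\in V_{\ell+1}$, we have $G\in V_{t(\ell+1)}\subseteq V_T$. So the output is well defined.

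By inclusion–exclusion, each basis coefficient of $p\in V_{2T}$ is a signed sum of at most $2^{2T}\le d$ values of $p$. The functions in Step 4 take integer values in $[0,d\,\Xi^d]$. All output entries are thus integers bounded by $d^3\,d!\,\Xi^d\le H$, for either choice of $s$.

Each $G$ depends on $O(k^2)$ coordinates of $\Omega$, and there are $n^{O(k^2)}$ outcomes for $G$. The running time is $n^{O(k^2)}\,\mathrm{poly}(d,\Xi)$.

### C.1 Proof of Completeness of Theorem 3.2

A satisfying assignment of $\Phi$ gives a point $\omega\in\Omega$ at which every inconsistent monomial vanishes. Evaluation at $\omega$ is therefore a functional of the form $p\mapsto\langle\mathbf c_*,\Psi(p)\rangle$. Its values on monomials lie in $\{0,1\}$, so the echelon form gives $\mathbf c_*\in[-1,1]^d$.

We have $\langle\mathbf c_*,\mathbf e\rangle=1$. The two inner products for a pair are $G(\omega)r_\xi(\omega)$ and $(1-G(\omega))r_\xi(\omega)$. One is 0 and the other is at least 1. ∎

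### C.2 Proof of Soundness of Theorem 3.2

Let $\Phi$ be a NO instance. Put $\Delta=2k\ell\gamma$, which is at most $n^{-\kappa/3}$ for large $n$. The first lemma finds a steering set whose pointers can all be sent to any common address.

**Lemma C.1.** *Fix a node of height $j$ in the Sort tree, and designs $(L_a)_{a\in\{0,1\}^\ell}$ of degree at least $2\ell2^j$. Except with probability $\frac12\Delta^{3^j}$ over the pointers below the node, it has a steering set $I$ with the following property. For every $a$, the event $\{P_i=a\text{ for all }i\in I\}$ has a witness $w_a\in V_{2\ell2^j}$ under $L_a$.*

*Proof.* For a leaf, apply Lemma B.1 to each of the $k$ addresses. The failure probability is at most $k\ell\gamma=\Delta/2$.

For $j>0$, reveal the pointers of the four children in order, applying the inductive statement to each. Use the designs $L_a$ until a child succeeds, say with witnesses $w_a$. For all later children, use the designs $L_a^{w_a}$, which have degree at least $2\ell2^{j-1}$.

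The designs used for a child depend only on earlier children. Each child therefore fails with conditional probability at most $p=\frac12\Delta^{3^{j-1}}$.

If two children succeed, take the union of the first two steering sets and, for each $a$, the product of their witnesses. Otherwise at least three children fail. This has probability at most $4p^3=\frac12\Delta^{3^j}$. ∎

**Lemma C.2.** *Let $L$ be a design of degree at least $T$. Except with probability $\Delta^{3^h}$ over $G$, both $\{G=0\}$ and $\{G=1\}$ have witnesses in $V_T$.*

*Proof.* Apply Lemma C.1 at the root with all $L_a=L$. Fix pointers for which it succeeds, together with the resulting $I$ and $w_a\in V_{2\ell t}$. Also fix the tables of all $i\notin I$. This determines the functions $Y_{\rm out}=(Y_i)_{i\notin I}$. The tables of $i\in I$ remain independent and random.

Fix $b\in\{0,1\}$, and take $\sigma$ and $p_\tau$ from Lemma B.2. Since $\sum_\tau p_\tau=1$ and $L(w_a)\ne0$, each address $a$ has a pattern $\tau_a\in\{0,1\}^I$ such that

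$$w_a':=w_a\cdot p_{\tau_a}(Y_{\rm out})\quad\text{satisfies}\quad L(w_a')\ne0.$$

The degree of $w_a'$ is at most $2\ell t+ht(\ell+1)=T-2t$. Neither $w_a'$ nor $\tau_a$ depends on the tables of $I$.

Apply Lemma B.1 to the design $L^{w_a'}$ and the $t$ functions $(F_{i,a})_{i\in I}$. Except with probability $t\gamma$, the event $\{(F_{i,a})_{i\in I}=\tau_a\}$ has a witness $w_a''\in V_{2t}$ under this design.

In that case $w_a'w_a''\in V_T$ and $L(w_a'w_a'')\ne0$. At any $\omega$ where this product is nonzero, all pointers in $I$ equal $a$, and hence

$$(Y_i(\omega))_{i\in I}=(F_{i,a}(\omega))_{i\in I}=\tau_a=\sigma(Y_{\rm out}(\omega)).$$

So $G(\omega)=b$, and the product is a witness for $\{G=b\}$.

Different addresses use disjoint table entries. All $k$ addresses therefore fail with probability at most $(t\gamma)^k$. Adding the failure probabilities for the pointers and for both values of $b$ gives

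$$\tfrac12\Delta^{3^h}+2(t\gamma)^k\le\Delta^{3^h},$$

because $t\gamma\le\Delta/4$ and $k\ge3^h$. ∎

Now fix $\mathbf c$ with $\langle\mathbf c,\mathbf e\rangle\ne0$ and $\theta\in\mathbb R$. Let $L$ be the design defined by $\mathbf c$, and suppose $G$ has both witnesses from Lemma C.2.

A witness $w\in V_T$ for $\{G=1\}$ satisfies $w=Gw$, so $L(G\mu_i)\ne0$ for some $i$. Consequently

$$\langle\mathbf c,\mathbf u\rangle=\sum_{i\ge1}\xi^iL(G\mu_i)$$

is a non-constant polynomial in $\xi$ of degree at most $d$. It equals $\pm\theta$ for at most $2d$ values of $\xi$. The same holds for $\langle\mathbf c,\mathbf v\rangle$, using the other witness. The fraction of pairs in the soundness condition is thus at most

$$\Delta^{3^h}+4d/\Xi\le n^{-\kappa3^h/3}+s/2.\tag{5}$$

It remains to choose $h$. We have $\log d=O(h^22^h\log n)$, with an absolute implied constant.

For $s=d^{-C}$, a large enough constant $h$ makes (5) at most $s$, since $3^h/(h^22^h)\to\infty$. The reduction then runs in polynomial time.

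For $s=2^{-(\log d)^\alpha}$, take $h=\lceil A\log\log n\rceil$, where the constant $A$ satisfies $A\log3+1>\alpha(A+1)$. Then $\log d=(\log n)^{A+1+o(1)}$, while $3^h\log n\ge(\log n)^{A\log3+1}$. Again (5) is at most $s$, and the running time is quasi-polynomial. ∎

## D Hardness over the Boolean Cube

We work with $\{\pm1\}$-valued features, which are affinely equivalent to $\{0,1\}$-valued ones. The main tool is a random encoding of integers under which every Fourier character of the code behaves like a character of the encoded integer.

Let $K$ be large. For a matrix $\mathbf b\in\{\pm1\}^{K\times20K}$ with rows indexed from 0, define the integer

$$S(\mathbf b)=\sum_{j=0}^{K-1}2^{j-1}\sum_{r}b_{j,r}.$$

Let $\mathrm{enc}(z)$ be uniform on $S^{-1}(z)$. Note that $\mathrm{enc}(-z)$ is distributed as $-\mathrm{enc}(z)$.

**Lemma D.1.** *The encoding is defined for every integer $|z|\le2^{K/2}$. For each real $\mathbf w$ there is $\nu\in[-\pi,\pi]$ such that, for all these $z$,*

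$$\mathsf E\,e^{\mathrm i\langle\mathbf w,\mathrm{enc}(z)\rangle}=e^{\mathrm i\nu z}\,\mathsf E\,e^{\mathrm i\langle\mathbf w,\mathrm{enc}(0)\rangle}+O(K2^{-K/2}).$$

*Proof.* For uniform $\mathbf b$, define

$$g_{\mathbf w}(\mu)=\mathsf E\,e^{\mathrm i\langle\mathbf w,\mathbf b\rangle-\mathrm i\mu S(\mathbf b)}=\prod_{j,r}\cos(w_{j,r}-2^{j-1}\mu),$$

$$J_{\mathbf w}(z)=\mathsf E\left[e^{\mathrm i\langle\mathbf w,\mathbf b\rangle}\mathbb 1_{\{S(\mathbf b)=z\}}\right]=\frac1{2\pi}\int e^{\mathrm i\mu z}g_{\mathbf w}(\mu)\,d\mu,$$

where the integral is over any interval of length $2\pi$. Let $\nu\in[-\pi,\pi]$ maximize $|g_{\mathbf w}|$.

If $\pi2^{-K}\le|\mu-\nu|\le\pi$, some row $j$ has $2^{j-1}|\mu-\nu|\in[\pi/4,\pi/2]$. Angles $x,x'$ at such a distance satisfy

$$|\cos x\cos x'|\le\tfrac12(1+|\cos(x-x')|)\le2^{-1/5}.$$

Using the $20K$ entries of that row gives $|g_{\mathbf w}(\mu)|^2\le|g_{\mathbf w}(\mu)g_{\mathbf w}(\nu)|\le2^{-4K}$. Splitting the integral at $|\mu-\nu|=\pi2^{-K}$ now yields

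$$|J_{\mathbf w}(z)-e^{\mathrm i\nu z}J_{\mathbf w}(0)|\le\pi2^{-2K}|z|+2\cdot2^{-2K}=O(2^{-3K/2}).\tag{6}$$

For $\mathbf w=\mathbf 0$ we may take $\nu=0$. Since $g_{\mathbf 0}\ge0$, zero is a most likely value of $S$. As $S$ takes at most $20K2^K$ values, $J_{\mathbf 0}(0)\ge2^{-K}/(20K)$. By (6), $J_{\mathbf 0}(z)=J_{\mathbf 0}(0)(1+O(K2^{-K/2}))>0$. The expectation in the lemma is $J_{\mathbf w}(z)/J_{\mathbf 0}(z)$, so (6) proves the claim. ∎

The encoding can be sampled in time $\mathrm{poly}(K)$ by dynamic programming over the rows. After $j$ rows, the part of $z$ still to be represented, divided by $2^j$, is an integer within $10K$ of $z/2^j$. There are therefore only $O(K)$ states per row. Using fair coins introduces exponentially small error in the distribution, while the output always lies in $S^{-1}(z)$.

*Proof (of Theorem 1.2, Part 4).* Apply Theorem 3.2 with $s=d^{-C'}$, for a large constant $C'$. Take $K=10d^5$, and encode vectors independently in each coordinate. The new dimension is $d'=20K^2d=O(d^{11})$.

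To generate a bag, independently sample a pair $(\mathbf u,\mathbf v)$, signs $\epsilon_1,\epsilon_2$, integers $\rho,\rho'\in(\Lambda^4,2\Lambda^4]$, and integer vectors $\boldsymbol\zeta,\boldsymbol\zeta'\in[-\Lambda,\Lambda]^d$, all uniformly. Output the non-monochromatic bag $\{\mathrm{enc}(\mathbf x),\mathrm{enc}(\mathbf y)\}$, with independent encodings, where

$$\mathbf x=\epsilon_1\rho\mathbf u-\epsilon_2\Lambda^2\mathbf e+\boldsymbol\zeta,\qquad\mathbf y=\epsilon_2\rho'\mathbf v-\epsilon_1\Lambda^2\mathbf e+\boldsymbol\zeta'.$$

All entries are bounded by $\Lambda^5=2^{K/2}$.

**Completeness.** We have $|\langle\mathbf c_*,\boldsymbol\zeta\rangle|\le d\Lambda<\Lambda^2$, and likewise for $\boldsymbol\zeta'$. Since also $\rho,\rho'>2\Lambda^2$, the vector $\mathbf c_*$ gives $\mathbf x$ and $\mathbf y$ opposite signs, as in Sec. 3.1. Composing it with the linear decoder $S$ gives an LTF satisfying every bag.

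**Soundness.** Fix an LTF $f$ on $\{\pm1\}^{d'}$. By [17], it has a representation with integer weights and threshold whose values lie in $[-Q,Q]$, for some $Q=2^{O(d'\log d')}$. The indicator of an interval in $\mathbb Z_{2Q+1}$ has Fourier $\ell_1$-norm $O(\log Q)$. Hence

$$f(\mathbf b)=\sum_j\lambda_je^{\mathrm i\langle\mathbf w_j,\mathbf b\rangle},\qquad\sum_j|\lambda_j|=O(d'^2).\tag{7}$$

Let $\psi$ and $\psi'$ be the means of $f(\mathrm{enc}(\mathbf x))$ and $f(\mathrm{enc}(\mathbf y))$, given the pair and both signs. We claim that flipping $\epsilon_2$ changes $\psi$ by $O(d'^2s)$ in absolute value, on average over the pair.

Apply Lemma D.1 in each coordinate. Up to error $O(dK2^{-K/2})=O(s)$, the expectation of any one character in (7) over the encoding is a constant of modulus at most 1 times $e^{\mathrm i\langle\boldsymbol\nu,\mathbf x\rangle}$. Here the constant and $\boldsymbol\nu\in[-\pi,\pi]^d$ depend only on the character. Flipping $\epsilon_2$ changes the mean of $e^{\mathrm i\langle\boldsymbol\nu,\mathbf x\rangle}$ by

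$$2\,|\sin(\Lambda^2\langle\boldsymbol\nu,\mathbf e\rangle)|\cdot\left|\mathsf E\,e^{\mathrm i\rho\langle\boldsymbol\nu,\mathbf u\rangle}\right|\cdot\left|\mathsf E\,e^{\mathrm i\langle\boldsymbol\nu,\boldsymbol\zeta\rangle}\right|.\tag{8}$$

If $X$ is uniform on $U$ consecutive integers and $0<|a|\le\pi$, then $|\mathsf E e^{\mathrm iaX}|\le\pi/(U|a|)$. There are three cases.

- If $\|\boldsymbol\nu\|_\infty\ge1/(dH)$, the last factor of (8) is at most $\pi dH/\Lambda=O(s)$.
- If $\langle\boldsymbol\nu,\mathbf e\rangle=0$, then (8) vanishes.
- Otherwise $|\langle\boldsymbol\nu,\mathbf u\rangle|\le1$. By Lemma 3.3, all but an $s$ fraction of the pairs are non-critical for $(\boldsymbol\nu,0)$, and so have $|\langle\boldsymbol\nu,\mathbf u\rangle|>|\langle\boldsymbol\nu,\mathbf e\rangle|/\Lambda$. For these pairs, (8) is at most $2\Lambda^2|\langle\boldsymbol\nu,\mathbf e\rangle|\cdot\pi/(\Lambda^4|\langle\boldsymbol\nu,\mathbf u\rangle|)\le2\pi/\Lambda$.

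Thus (8) is $O(s)$ on average, and (7) proves the claim. The same argument applies to $\psi'$ and $\epsilon_1$.

The bag is satisfied with probability $\mathsf E[\psi(1-\psi')+\psi'(1-\psi)]$. At a cost of $O(d'^2s)$, replace $\psi$ by its average over $\epsilon_2$, and $\psi'$ by its average over $\epsilon_1$. Given the pair, the two replacements are independent.

Given the pair, the distributions of $\mathrm{enc}(\mathbf x)$ and $\mathrm{enc}(\mathbf y)$ are also symmetric under negation. Their mean labels are therefore both at least $1/2$ if the constant term of $f$ is positive, and both at most $1/2$ otherwise. By (4), $f$ satisfies a random bag with probability at most $1/2+O(d'^2s)$. For large $C'$, this is at most $1/2+d'^{-C}/2$.

Finally, sample $\lceil d'^{\,2C+4}\rceil$ bags. There are $2^{O(d'^3)}$ LTFs on the cube. By Hoeffding's inequality and a union bound, with high probability none satisfies more than a $(1/2+d'^{-C})$-fraction of the sample. ∎
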